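# Learning Latent Tree Models with Latent Variables of Mixed Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient methods for learning latent trees usually require binary or Gaussian latent variables, or a rank condition. We study pairwise exponential family models on a latent tree in which each latent variable may be binary, ordinal, or bounded and continuous. The tree, the types and the base measures are unknown, and the observed variables are discrete or conditional Gaussian. The tree need not be identifiable. We prove that, under local bounds on the degrees and parameters, the joint distribution of the $m$ observed variables can nevertheless be learned from independent samples to total variation error $\varepsilon$. The time and sample size are polynomial in $m/\varepsilon$ when the latent variables are discrete, and $\exp(O(\log^4(m/\varepsilon)))$ in general. No rank or genericity condition is imposed. The main step uses total positivity to show that whatever one side of the tree reveals about the other is already visible in a few observed variables.

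**Keywords:** Distribution learning, Information distance, Mixed graphical models, Mixed latent tree, Total positivity

## 1. Introduction

A latent tree model explains the dependence among observed variables by hidden variables at the internal nodes of a tree (Zhang, 2004). These hidden variables need not be alike. One may be a binary class, another an ordered grade, and a third a continuous trait. The analyst seldom knows which is which.

Existing guarantees cover little of this variety. Choi et al. (2011) treated Gaussian trees and discrete trees with a common state space. Cryan et al. (2001) learned arbitrary binary trees in total variation, and Kandiros et al. (2023) gave further guarantees for Ising trees. For larger state spaces, Mossel and Roch (2006) assumed nonsingular transition matrices, and showed that the unrestricted problem contains learning parity with noise. Spectral methods (Anandkumar et al., 2011; Ishteva et al., 2013; Song et al., 2014) allow richer observations, but keep rank conditions and finite-dimensional latent structure. Bresler et al. (2019) used positivity in place of rank conditions for binary models. Their cost is exponential in the size of the Markov blankets among the observed variables, which is typically $m-1$ in a latent tree.

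Zhou et al. (2020) defined a mixed latent tree as one containing both discrete and continuous variables. They solved the case of binary latent variables, where correlations multiply along paths whatever the observed variables are. Their tools fail once the latent types are also mixed. Correlations no longer multiply. A five-state variable has no invertible transition to a binary neighbor. A transition between continuous variables has singular values tending to zero.

We allow mixed latent types, using the exponential family form of mixed graphical models (Chen et al., 2015) with unspecified base measures (Yang et al., 2018). There are three contributions.

1. The information distance remains additive up to a bounded error. This gives a polynomially long list of sets containing every split of the tree (Theorems 1 and 2).
2. If two events on one side of a latent edge give different conditional laws to the other side, then a marginal on a few observed variables detects the difference (Theorem 3).
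3. The observed distribution can be learned in polynomial time for discrete latent variables, and in quasi-polynomial time in general (Theorem 4).

To our knowledge, Theorem 4 is the first guarantee of this kind for trees that mix discrete and continuous latent variables of unknown distribution.

Section 2 sets out the model. Section 3 concerns the structure, and Section 4 the distribution. Section 5 discusses the limits of the results. The theorems are proved in the appendices.

## 2. Preliminaries

Let $T=(\mathbf W,\mathbf E)$ be a tree. Its leaves $\mathbf V$ are observed, with $m=|\mathbf V|\ge3$, and its internal nodes $\mathbf H$ are latent. The neighbor of a leaf $u$ is $pa(u)$, and $\ell_{uv}$ is the number of edges between $u$ and $v$. A *latent edge* joins two latent nodes. A *clade* is a single leaf, or the set of leaves on one side of a latent edge.

Each latent node $h$ has a probability measure $\mu_h$ with support $S_h\subseteq[-1,1]$. The latent variables have the law

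$$P(dx_{\mathbf H})\propto\exp\Big(\sum_{\text{latent edges }(g,h)}J_{gh}x_gx_h\Big)\prod_{h\in\mathbf H}\mu_h(dx_h).\tag{1}$$

Given these variables, the leaves are independent, and the law of $X_u$ depends only on $X_{pa(u)}$. Each leaf takes at most $Q$ values. Gaussian leaves are added in Corollary 1.

Fix $\alpha\in(0,1/3]$ and put $\Delta=\lfloor1/\alpha\rfloor$. We make three assumptions.

**(A1)** Every latent edge has $\alpha\le|J_{gh}|\le1/\alpha$. Every leaf $u$ has an unknown function $\phi_u$, with $|\phi_u|\le1$, whose regression $r_u(t)=\mathbb E(\phi_u(X_u)\mid X_{pa(u)}=t)$ satisfies $r_u(t')-r_u(t)\ge\alpha(t'-t)$ for all $t<t'$ in $S_{pa(u)}$.

**(A2)** Every latent node has between $3$ and $\Delta$ neighbors.

**(A3)** Every latent node $h$ is of one of two kinds.

- It is *discrete* if $S_h$ consists of at least two atoms, each of mass at least $\alpha$, at mutual distances at least $\alpha$.
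- It is *continuous* if $\mu_h$ dominates $\alpha$ times Lebesgue measure on some interval $\mathcal I_h$ of length $\alpha$. The measure is otherwise arbitrary and may have atoms.

The form (1) includes trees of logistic, binomial, adjacent-category and truncated Gaussian regressions, since their normalizing factors can be absorbed into the base measures. It also includes every strictly positive tree distribution on binary latent variables. For a binary parent, the leaf condition only requires the two emission laws to be separated in total variation.

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. Total variation distance, entropy and mutual information are denoted by $\mathrm{TV}$, $H$ and $I$. The algorithms know $\alpha$, and arithmetic operations have unit cost.

By changing the signs of latent variables and of the functions $\phi_u$, we may assume that all $J_{gh}>0$. For a latent edge $(g,w)$ with interaction $J$,

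$$P(X_w\in ds\mid X_g=t)=\frac{e^{Jst}\,\nu(ds)}{K(t)},\qquad \frac{d\nu}{d\mu_w}\asymp1,\qquad K(t)\asymp1,\tag{2}$$

where $\nu$ is a probability measure and $K$ is the normalizer. Indeed, each other branch at $w$ contributes a factor that varies by a ratio of at most $e^{2/\alpha}$ in $s$. Likewise the marginal law of $X_w$ is comparable to $\mu_w$, so $\mathrm{Var}(X_w)\asymp1$. We use (2) to define the transition for every $t\in[-1,1]$.

## 3. Structural Learning with Mixed Latent Types

We first extend the information distance and show what it cannot determine. We then use it to list candidate clades.

### 3.1 Information Distance

For distinct $u,v\in\mathbf W$, define

$$d_{uv}=-\log\mathrm{TV}(P_{uv},P_u\otimes P_v),$$

and let $d_{uu}=0$. For latent nodes, this differs by at most a constant from the correlation distance $-\log|\rho_{uv}|$ used by Zhou et al. (2020); see Appendix A.

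**Theorem 1** *If $h$ lies on the path from $u$ to $v$, then*

$$|d_{uv}-d_{uh}-d_{hv}|\le C.$$

*Moreover, $c\,\ell_{uv}-C\le d_{uv}\le C\ell_{uv}$.*

The additive error does not grow with the length of the path. However, no method can always recover the exact tree.

**Example.** Let $S=\{1/17,\dots,16/17\}$. Let $\pi_t$ be the law of four independent binary leaves with means $t,t^2,t^4,t^8$. Their joint moments are $1,t,\dots,t^{15}$, so the laws $\pi_t$, $t\in S$, form a basis of $\mathbb R^{16}$. Let $P$ be their average.

Divide the leaves into two pairs in any way. Give the first pair the latent value $s\in S$. Give the second pair a value $t\in S$ drawn with probability proportional to $e^{-J(s-t)^2/2}$. The resulting law $\pi_s^J$ tends to $\pi_s$ as $J\to\infty$. For large $J$, therefore, $P=\sum_sp_s\pi_s^J$ with all $p_s>0$. This is a model of the form (1), and it satisfies (A1)–(A3) for some $\alpha$. Thus one distribution arises from all three quartet trees.

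Cui and Xu (2026) give related non-identifiability results for parameters when the latent distribution is flexible.

### 3.2 An Algorithm for Candidate Clades

Theorem 1 leaves only a bounded region around each edge unresolved, so we enumerate the possibilities there. As in Erdős et al. (1999) and Mossel (2007), only distances of order $\log m$ need accurate estimates. Put $D=\lceil\log_2m\rceil$. The constants $r,C_1,C_2$ are chosen in Appendix B.

**Algorithm 1: Candidate Clades**

1. Compute the plug-in estimates $\hat d_{uv}$. Let $\mathcal G$ be the graph on $\mathbf V$ joining $u$ and $v$ when $\hat d_{uv}\le C_1D$.
2. Initialize $\mathcal C$ with the singletons and their complements.
3. For each $R\subseteq\mathbf V$ with $|R|\le\Delta^r$, each $a_0\in R$, each two-coloring of $R$, and each choice of integers $o_a\in[0,C_2D]$ for $a\in R$:
   - Give every $u\notin R$ with $\hat d_{ua_0}\le C_2D$ the color of an $a\in R$ that minimizes $\hat d_{ua}-o_a$.
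   - Delete from a copy of $\mathcal G$ the edges joining different colors.
   - If exactly two components remain, add both to $\mathcal C$.
4. Return $\mathcal C$.

### 3.3 Finite Sample Bound for the Candidate List

**Theorem 2** *Let $\eta\in(0,1/2)$. Algorithm 1 runs in polynomial time and returns at most $m^C$ sets, forming a family closed under complements. With $(mQ)^C\log(1/\eta)$ samples, this family contains every clade of $T$ with probability at least $1-\eta$.*

## 4. Distribution Estimation with Mixed Latent Types

We will replace each clade by a statistic with few values that retains almost all of its information about the other leaves. To do this, we must decide when two values have nearly the same effect on those leaves. A direct comparison involves exponentially many probabilities.

### 4.1 Representation by Low-Order Marginals

Let a latent edge divide $\mathbf V$ into $A$ and $B$. For an event $E$ of positive probability determined by $X_A$, and for $U\subseteq B$, let $P_E^U$ be the law of $X_U$ given $E$.

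**Theorem 3** *Let $0<\delta\le1/20$ and $L=\log(m/\delta)$. There are numbers*

$$k\le CL,\qquad e^{-CL^2}\le\tau\le\delta,\qquad N\le e^{CL^4},$$

*depending only on $\alpha,m,\delta$, such that the following hold for every latent edge and all such events $E,E'$.*

*(i) $P_E^B\le C\,P_{E'}^B$.*

*(ii) If $\mathrm{TV}(P_E^U,P_{E'}^U)\le\tau$ for every $U\subseteq B$ with $|U|\le k$, then $\mathrm{TV}(P_E^B,P_{E'}^B)\le\delta$.*

*(iii) Any family of laws $P_E^B$ at mutual distances greater than $\tau/8$ has fewer than $N$ members.*

*If all latent nodes are discrete, one can take $k=\Delta$, $\tau=\delta m^{-C}$ and $N\le(m/\delta)^C$.*

Part (ii) takes the place of a rank condition. To prove it, we give capacity one to a leaf and capacity $|S_h|-1$ to a latent node, and consider a flow from the edge to the leaves in $B$.

If the maximum flow is large, a few leaves can reproduce the sign pattern of the difference between the two latent posterior laws. This detects the difference without cancellation. If the maximum flow is small, there is a small cut of leaves and discrete nodes, and a few leaves determine the entire law of that cut.

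The argument rests on the variation-diminishing property of the kernel $e^{Jst}$ (Karlin, 1968). For a single discrete latent node, the use of products of leaves to isolate states is known from mixtures of product distributions (Gordon and Schulman, 2022).

### 4.2 The Estimation Algorithm

Take $k,\tau,N$ from Theorem 3, enlarging $N$ to an integer at least $Q$. Put $M=N^{\Delta+1}$. The following routine adapts the state-merging idea of Ron et al. (1998).

**Merge$(A,Z)$.** The input is a function $Z$ of $X_A$ with at most $M$ values.

1. Draw a fresh batch of samples. Call a value *heavy* if its empirical frequency is at least $\delta/M$.
2. For heavy $z,z'$, define their distance as the largest empirical value of $\mathrm{TV}(P_{Z=z}^U,P_{Z=z'}^U)$ over $U\subseteq\mathbf V\setminus A$ with $|U|\le k$.
3. Greedily choose a maximal set of heavy values, called centers, at mutual distances greater than $\tau/4$. If there are at least $N$ centers, return a constant.
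4. Otherwise, map each heavy value to a center within distance $\tau/4$, and map all other values to one extra symbol. Return this function of $Z$.

A *summary* of $A$ is a rooted tree with leaf set $A$ whose nodes carry statistics. A leaf $u$ carries $Z_u=X_u$. An internal node $v$ carries a function $Z_v$ of the tuple $W_v$ of its children's statistics. The *cost* of the summary is

$$\sum_{v\text{ internal}}H(W_v\mid Z_v).$$

A *division* of $A$ is a partition of $A$ into between $2$ and $\Delta$ members of $\mathcal C$.

We select summaries by dynamic programming over candidate sets, as Bryant and Steel (2001) did for quartet scores. The score is an entropy, in the spirit of Chow and Liu (1968). It must also account for information lost about the outside of $A$. A first pass builds statistics, called *probes*, that make this loss measurable without knowing which candidates are clades.

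**Algorithm 2: Distribution Estimation**

1. Run Algorithm 1 to obtain $\mathcal C$.
2. *Probes.* Put $Y_{\{u\}}=X_u$. Process the other $A\in\mathcal C$ in order of size. Start with $Y_A$ constant. For each division $A_1,\dots,A_p$ in turn, set
$$Y_A\leftarrow\mathrm{Merge}\big(A,(Y_A,Y_{A_1},\dots,Y_{A_p})\big).$$
3. *Summaries.* Store the trivial summary for each singleton. Process the other $A\in\mathcal C\cup\{\mathbf V\}$ in order of size.
   - For each division whose parts have stored summaries, join these summaries under a new root $v$.
   - Set $Z_v=\mathrm{Merge}(A,W_v)$. If $A=\mathbf V$, take $Z_v$ constant instead.
   - Estimate the score, $\text{cost}+H(Z_v\mid Y_{\mathbf V\setminus A})$, from a fresh batch. The last term is zero for $A=\mathbf V$.
   - Store the summary of least estimated score, if there is one.
4. *Output.* For the stored summary of $\mathbf V$, estimate each table $P(W_v\mid Z_v)$ from a fresh batch, filling unobserved rows arbitrarily. Return the model $\hat P$ that draws the tuples $W_v$ from these tables, from the root downward.

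The output is a latent tree model with at most $m-1$ finite latent variables $W_v$. It can be sampled directly and evaluated by message passing.

**Theorem 4** *Assume (A1)–(A3), and let $\varepsilon,\eta\in(0,1/2)$. With $\delta=\varepsilon^2m^{-C}$ and the batch sizes in Appendix D, Algorithm 2 satisfies*

$$\mathrm{TV}(P_{\mathbf V},\hat P)\le\varepsilon$$

*with probability at least $1-\eta$. Its running time and sample size are at most*

$$\exp\big(C\log^4(mQ/\varepsilon)\big)\log(1/\eta).$$

*If all latent nodes are discrete and the corresponding values of $k,\tau,N$ are used, both are at most $(mQ/\varepsilon)^C\log(1/\eta)$.*

**Corollary 1** *The same conclusions hold when some leaves instead have conditional laws $\mathcal N(a_u(t),\sigma_u^2(t))$, provided that:*

- *$|a_u|\le1/\alpha$ and $\alpha\le\sigma_u\le1/\alpha$;*
- *$a_u$ is monotone, with difference quotients at least $\alpha$ in absolute value;*
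- *either $\sigma_u$ is constant or $pa(u)$ is binary.*

## 5. Discussion and Conclusion

In the family (1), efficient learning requires neither a common latent type nor an identifiable tree. The ordering of the latent states supplies what is needed. It keeps the information distance nearly additive, and it prevents dependence from being hidden in high-order interactions of the leaves.

The results have several limits. The constants and polynomial exponents depend on $\alpha$ and are large, so the algorithm is not proposed for practical use. The latent supports and the degrees are bounded, which excludes untruncated Gaussian latent variables. For purely binary trees, Cryan et al. (2001) need fewer assumptions. The returned tree need not equal $T$, and the example in Section 3.1 shows that this is unavoidable. We do not know whether polynomial time is possible with continuous latent variables.

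## Appendix A. Proof of Theorem 1

Consider a transition (2) and a bounded function $f$. Differentiation gives

$$\frac{d}{dt}\mathbb E(f(X_w)\mid X_g=t)=\frac J2\iint(f(s)-f(s'))(s-s')\,P(ds\mid t)P(ds'\mid t).\tag{3}$$

If $f$ is nondecreasing, the integrand is nonnegative. The conditional laws for different $t$ are comparable, so the derivative is nonnegative and varies by at most a constant factor over $[-1,1]$. In particular, transitions preserve monotonicity. Hence nondecreasing functions of any two latent variables have nonnegative covariance.

For latent $g,h$, put $\theta_{gh}=\mathrm{Cov}(X_g,X_h)$ and $f_{h|g}(t)=\mathbb E(X_h\mid X_g=t)$. Applying (3) to the edge at $g$ shows that all difference quotients of $f_{h|g}$ are comparable. For an independent copy $X'$ of $X$, we have

$$\mathrm{Cov}(f_1(X),f_2(X))=\tfrac12\mathbb E\big[(f_1(X)-f_1(X'))(f_2(X)-f_2(X'))\big].$$

Since $\mathrm{Var}(X_g)\asymp1$, those difference quotients are $\asymp\theta_{gh}$. This also holds for $g=h$. If $w$ lies on the path from $g$ to $h$, conditional independence now gives

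$$\theta_{gh}=\mathrm{Cov}(f_{g|w}(X_w),f_{h|w}(X_w))\asymp\theta_{gw}\theta_{wh}.\tag{4}$$

For adjacent nodes, (3) gives $\theta_{gh}\asymp1$. Also, every transition (2) dominates $c\nu$, and so contracts oscillations by a factor $1-c$. Thus

$$c^{\ell_{gh}+1}\le\theta_{gh}\le C(1-c)^{\ell_{gh}}.\tag{5}$$

Write $\bar u=u$ for a latent node and $\bar u=pa(u)$ for a leaf. By (4) and (5), it remains to prove $e^{-d_{uv}}\asymp\theta_{\bar u\bar v}$ for $u\ne v$.

For a latent node $u$, set $\phi_u(t)=r_u(t)=t$. All functions $r_u(t)-\alpha t$ are nondecreasing, so

$$2e^{-d_{uv}}\ge\mathrm{Cov}(\phi_u(X_u),\phi_v(X_v))=\mathrm{Cov}(r_u(X_{\bar u}),r_v(X_{\bar v}))\ge\alpha^2\theta_{\bar u\bar v}.$$

The reverse bound is immediate if $\bar u=\bar v$. Otherwise put $g=\bar u$ and $h=\bar v$, and let $h'$ be the neighbor of $h$ toward $g$. For $|f|\le1$, (3) shows that both functions $Ct\pm\mathbb E(f(X_h)\mid X_{h'}=t)$ are nondecreasing. Hence so are

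$$Cf_{h'|g}(t)\pm\mathbb E(f(X_h)\mid X_g=t).$$

The last conditional expectation therefore has oscillation at most $C\theta_{gh'}\le C\theta_{gh}$. Thus any two conditional laws of $X_h$ given $X_g$ are within $C\theta_{gh}$ in total variation. Data processing gives $e^{-d_{uv}}\le e^{-d_{gh}}\le C\theta_{gh}$. ∎

## Appendix B. Proof of Theorem 2

The size and time bounds follow because $|R|$ is bounded. The constants will be chosen in the order $r,C_1,C_2,C_3$, with $C_3\ge\max(C_1,C_2)$. By Hoeffding's inequality, with the stated sample size and probability,

$$|e^{-\hat d_{uv}}-e^{-d_{uv}}|\le\tfrac12e^{-C_3D}\quad\text{for all }u,v\in\mathbf V.$$

On this event, $|\hat d_{uv}-d_{uv}|\le1$ whenever either distance is at most $C_3D$.

Fix a latent edge $(g,w)$ with sides $A$ and $B$, and direct each side away from this edge. Moving to a child with the fewest leaves at least halves the number of leaves. Thus each node $v$ has a leaf $\lambda(v)$ at or below it within distance $D$.

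For adjacent nodes, these leaves are within distance $2D+1$. By Theorem 1, a large $C_1$ therefore makes both $A$ and $B$ connected in $\mathcal G$. Conversely, every edge $(u,v)$ of $\mathcal G$ has $\ell_{uv}\le CD$.

Let $R$ consist of the leaves within distance $r$ of $g$, together with $\lambda(v)$ for all $v$ at distance $r$ from $g$. Then $|R|\le\Delta^r$. Color $R$ by side, put $o_a=\lfloor d_{ga}\rfloor$, and choose any $a_0\in R$.

A leaf $u\notin R$ lies below a node $v$ at distance $r$ from $g$. Put $a=\lambda(v)$, and let $z$ be the node where the paths from $g$ to $u$ and to $a$ separate. Then $\ell_{gz}\ge r$. For every $b\in R$ on the side opposite to $u$, Theorem 1 gives

$$d_{ua}-d_{ga}\le d_{ug}-2d_{gz}+C,\qquad d_{ub}-d_{gb}\ge d_{ug}-C.$$

These constants do not depend on $r$. For a large constant $r$, the second left-hand side exceeds the first by more than $4$.

Choose $C_2$ large enough that the offsets $o_a$ are enumerated and that both ends of every edge of $\mathcal G$ between $A$ and $B$ receive a color. This is possible because all the leaves concerned are within distance $CD$ of $g$. Every colored leaf is then within distance $CD$ of every member of $R$. For large $C_3$, all distances used to choose colors are therefore accurate to within $1$.

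It follows that every color is correct. Exactly the edges between $A$ and $B$ are deleted, and both sets enter $\mathcal C$. ∎

## Appendix C. Proof of Theorem 3

We use three classical results.

- **Minimax theorem** (Fan, 1953). Let $\Lambda(x,y)$ be affine in each variable and continuous in $x$. If $x$ ranges over a compact convex set and $y$ over a convex set, then $\max_x\inf_y\Lambda=\inf_y\max_x\Lambda$.
- **Remez inequality** (Borwein and Erdélyi, 1995). If $p$ is a polynomial of degree at most $k$ and $F\subseteq[-1,1]$ has Lebesgue measure $|F|>0$, then $\sup_{[-1,1]}|p|\le(8/|F|)^k\sup_F|p|$.
- **Jensen's bound.** If an entire function $G$ with $G(s_0)\ne0$ has $n$ zeros within distance $2$ of $s_0$, then $n\log(L/2)\le\log\big(\max_{|z-s_0|=L}|G(z)|/|G(s_0)|\big)$ for $L>2$.

Direct the side containing $B$ away from the given edge. Define

$$\kappa(u)=1\ \text{ for a leaf},\qquad \kappa(w)=\min\Big\{|S_w|-1,\ \sum_{w'\text{ child of }w}\kappa(w')\Big\}\ \text{ for a latent node}.$$

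Let $\mathcal T_j(w)$ be the convex hull of the functions that are bounded by $1$ and depend on at most $j$ leaves at or below $w$. This set is finite-dimensional, compact and symmetric.

A *pattern* of degree $j$ is a polynomial $q(t)=\prod_{i=1}^j(t-t_i)$ with distinct roots in $[-1,1]$. A function $\psi$ *matches $q$ at $h$* if

$$\mathbb E(\psi\mid X_h=t)=q(t)b(t)\quad\text{for all }t\in S_h,$$

for some real function $b\ge1$.

**Lemma 1** *There is a constant $C_0\ge1$ with the following properties. Let $w$ be a child of $g$.*

*(a) If $w$ is a leaf, every pattern of degree one is matched at $g$ by an element of $C_0^3\mathcal T_1(w)$.*

*(b) Let $w$ be latent and $1\le j\le|S_w|-1$. Suppose every pattern of degree at most $j$ is matched at $w$ by an element of $\Gamma\mathcal T_j(w)$. Then every pattern of degree $j$ is matched at $g$ by an element of $(C_0j)^{3j}\Gamma\mathcal T_j(w)$.*

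**Proof** (a) The function $r_w(t)-\alpha t$ is nondecreasing on $S_g$. Choose $b_0\in[-2,2]$ such that $r_w(t)-\alpha t-b_0$ is nonpositive for $t\le t_1$ and nonnegative for $t\ge t_1$. Then $(\phi_w-b_0-\alpha t_1)/\alpha$ matches $t-t_1$ and is bounded by $4/\alpha$.

(b) Let $q$ have roots $t_1,\dots,t_j$. With the notation of (2), put

$$f_\psi(s)=\mathbb E(\psi\mid X_w=s),\qquad F_\psi(t)=\int f_\psi(s)e^{Jst}\,\nu(ds).$$

Let $a\in\mathbb R^j$, and let $\rho$ be a finitely supported probability measure on $[-1,1]\setminus\{t_1,\dots,t_j\}$. Define

$$\Lambda(\psi;\rho,a)=\sum_t\rho(t)\frac{F_\psi(t)}{q(t)}+\sum_ia_iF_\psi(t_i)=\int f_\psi G\,d\nu,$$

where

$$G(s)=\sum_t\rho(t)\frac{e^{Jst}}{q(t)}+\sum_ia_ie^{Jst_i}.$$

We claim that for every $(\rho,a)$, some $\psi\in\Gamma\mathcal T_j(w)$ satisfies

$$\Lambda(\psi;\rho,a)\ge(Cj)^{-3j}.\tag{6}$$

Let $\mathcal D=\prod_i(\partial_s-Jt_i)$. Since $\mathcal De^{Jst}=J^jq(t)e^{Jst}$,

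$$\mathcal DG(s)=J^j\sum_t\rho(t)e^{Jst}\ge\alpha^je^{-1/\alpha}\quad\text{on }[-1,1].$$

We have $(\partial_s-b)G=e^{bs}(e^{-bs}G)'$. By Rolle's theorem, each factor of $\mathcal D$ therefore reduces the number of distinct zeros by at most one. Thus $G$ has at most $j$ zeros in $[-1,1]$.

Next take points $s_0,\dots,s_j\in[-1,1]$ at mutual distances at least $\zeta$. Let $p$ be the polynomial of degree at most $j$ that interpolates $G$ there. The same Rolle argument shows that $\mathcal D(G-p)$ vanishes somewhere in $[-1,1]$.

By Lagrange's formula, the absolute values of the coefficients of $p$ sum to at most $(j+1)(2/\zeta)^j\max_i|G(s_i)|$. Each factor of $\mathcal D$ multiplies this norm by at most $j+1/\alpha$. Consequently,

$$\max_i|G(s_i)|\ge\big(\zeta/(Cj)\big)^j.\tag{7}$$

We now find a pattern $q^*$ of degree at most $j$ such that $q^*G$ has one sign on $S_w$ and

$$\int|q^*G|\,d\nu\ge(Cj)^{-3j}.\tag{8}$$

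*Suppose $w$ is discrete.* Ignoring zero values, $G$ changes sign at most $j$ times along the atoms. For each change, put a root of $q^*$ at the midpoint of an intervening gap between consecutive atoms. Then $|q^*|\ge(\alpha/2)^j$ on $S_w$. There are at least $j+1$ atoms, each of $\nu$-mass at least $c$. So (7) with $\zeta=\alpha$ gives (8).

*Suppose $w$ is continuous.* Let the roots of $q^*$ be the points of $(-1,1)$ where $G$ changes sign, and put $\zeta=\alpha/(8j)$. The set where $|G|$ is below the bound in (7) contains no $j+1$ points at mutual distances at least $\zeta$. Its measure is therefore at most $2j\zeta=\alpha/4$. The set where $|q^*|<\zeta^j$ also has measure at most $\alpha/4$. Integrating over the rest of $\mathcal I_w$ gives (8).

In either case, a function matching $q^*$ at $w$, or its negative, satisfies (6).

By the minimax theorem, a single $\psi\in\Gamma\mathcal T_j(w)$ satisfies (6) for all $(\rho,a)$. Since $a$ is unrestricted, $F_\psi(t_i)=0$ for every $i$. Taking $\rho$ to be a point mass gives $F_\psi(t)/q(t)\ge(Cj)^{-3j}$ at all other $t$. Finally, $\mathbb E(\psi\mid X_g=t)=F_\psi(t)/K(t)$ and $K\le C$. Rescaling $\psi$ proves (b). ∎

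**Lemma 2** *Put $\Gamma_0=1$ and $\Gamma_j=m^{3j\log_2C_0}(C_0j)^{3j(j-1)}$. At a latent node $w$, every pattern of degree $j\le\kappa(w)$ is matched by an element of $\Gamma_j\mathcal T_j(w)$.*

**Proof** For $j=0$, take $\psi=1$. For $j=1$, apply Lemma 1 upward along a path of length at most $\log_2m$ from a leaf to $w$.

Let $j\ge2$ and argue by induction on $j$. The node $w$ has at least two children $w_i$, and each has $\kappa(w_i)\ge1$. We can therefore write $j=\sum_ij_i$ with $0\le j_i\le\min\{\kappa(w_i),j-1\}$. Factor the pattern into patterns $q_i$ of degrees $j_i$.

By induction and Lemma 1, each $q_i$ with $j_i\ge1$ is matched at $w$ by an element of $(C_0j_i)^{3j_i}\Gamma_{j_i}\mathcal T_{j_i}(w_i)$. These functions are independent given $X_w$, so their product matches the whole pattern. It lies in $\Gamma_j\mathcal T_j(w)$ because $\sum_ij_i^2\le j(j-1)$. ∎

**Proof of Theorem 3** Let $(g,w)$ be the given edge, with $w$ on the side of $B$. By (2), the law of $X_w$ given $E$ is $G_E\,\nu$, where

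$$G_E(s)=\int\frac{e^{Jst}}{K(t)}\,P(X_g\in dt\mid E).$$

We have $G_E\asymp1$ on $[-1,1]$, which proves (i). The function $G_E$ is entire, and its $n$th Taylor coefficient is at most $C\alpha^{-n}/n!$ in absolute value. Hence $|G_E(z)|\le Ce^{|z|/\alpha}$, and its Taylor polynomial of degree $n$ has error at most $(C/n)^n$ on $[-1,1]$.

For (ii), choose

$$k=\lceil C_4L/\log L\rceil\ge\Delta,\qquad\tau=\delta(C_5k)^{-k}/\Gamma_k,$$

with $C_4$ and then $C_5$ sufficiently large. Then $\log(1/\tau)\le CL^2$. Put $\chi=1_E/P(E)-1_{E'}/P(E')$. The hypothesis implies

$$|\mathbb E(\chi\psi)|\le2\tau\quad\text{for all }\psi\in\mathcal T_k(w).\tag{9}$$

*Case I: $\kappa(w)\le k$.* Descend from $w$ along every branch, stopping at the first leaf or the first latent node $z$ with $\kappa(z)=|S_z|-1$. This may be $w$ itself. The set $\mathbf F$ of stopping nodes satisfies $\sum_{z\in\mathbf F}\kappa(z)=\kappa(w)$. Also, $X_B$ is independent of $X_A$ given $X_{\mathbf F}$.

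For a latent $z\in\mathbf F$ and $s\in S_z$, apply Lemma 2 with roots $S_z\setminus\{s\}$. After rescaling, we obtain

$$\psi_{z,s}\in\alpha^{-\kappa(z)}\Gamma_{\kappa(z)}\mathcal T_{\kappa(z)}(z),\qquad\mathbb E(\psi_{z,s}\mid X_z)=1_{\{X_z=s\}}.$$

Take any function $\Phi(X_{\mathbf F})$ bounded by $1$, and expand it over the states of the latent nodes in $\mathbf F$. There are at most $2^k$ terms. By conditional independence, replacing each indicator by $\psi_{z,s}$ leaves $\mathbb E(\chi\Phi)$ unchanged. Each resulting term lies in $\alpha^{-k}\Gamma_k\mathcal T_k(w)$, since $\Gamma_i\Gamma_j\le\Gamma_{i+j}$. Data processing and (9) give

$$\mathrm{TV}(P_E^B,P_{E'}^B)\le(2/\alpha)^k\Gamma_k\tau\le\delta.$$

*Case II: $\kappa(w)>k$.* Then $w$ is continuous. Suppose $\mathrm{TV}(P_E^B,P_{E'}^B)>\delta$, and put $G=G_E-G_{E'}$. Data processing gives $|G(s_0)|\ge\delta$ for some $s_0\in[-1,1]$. Since $L\ge4$, Jensen's bound shows that $G$ has at most $CL/\log L\le k$ zeros in $[-1,1]$.

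We claim that

$$\big|\{s\in[-1,1]:|G(s)|\le\tfrac\delta4(\alpha/32)^k\}\big|<\alpha/4.$$

Otherwise the Remez inequality, applied to the Taylor polynomial of degree $k$, would give $\delta\le\delta/4+(C/k)^k$. This is false for large $C_4$, because $k\ge C_4\sqrt L$ implies $k\log(k/C)\ge C_4L/2$.

Let $q^*$ be the pattern whose roots are the sign changes of $G$ in $(-1,1)$. We have $|q^*|\ge(\alpha/(8k))^k$ outside a set of measure at most $\alpha/4$. By Lemma 2, some $\psi\in\Gamma_k\mathcal T_k(w)$ matches $q^*$ at $w$. Since $q^*G$ has one sign, integration over the part of $\mathcal I_w$ outside the two exceptional sets gives

$$2\tau\Gamma_k\ge|\mathbb E(\chi\psi)|\ge\int|q^*G|\,d\nu\ge\delta(Ck)^{-k}.$$

For large $C_5$, this contradicts the choice of $\tau$. Part (ii) follows.

For (iii), truncate $G_E$ at degree $n=\lceil C\log(1/\tau)\rceil$, and round its coefficients to multiples of $c\tau/n$. Events with the same rounded coefficients have laws $P_E^B$ within distance $\tau/8$. The number of possibilities is at most $(Cn/\tau)^{n+1}\le e^{CL^4}$.

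If all latent nodes are discrete, take $k=\Delta$. Only Case I occurs, and $\Gamma_k\le m^C$. For (iii), round the at most $\Delta$ probabilities of $X_w$ given $E$. This leaves at most $(C/\tau)^\Delta$ possibilities. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

**Sampling.** Let $\Pi\le m^C$ bound the number of divisions of any set. The algorithm uses at most $m^C$ batches. Given the earlier batches, the statistics examined by the next batch are fixed. Each batch estimates at most $CmM(mQ+1)^k$ probabilities. Put

$$\beta=\frac{\tau(\delta/M)^2}{64Q^k},$$

and use batches of size $\big\lceil C\beta^{-2}\log\big(mM(mQ+1)^k/\eta\big)\big\rceil$.

By Hoeffding's inequality and Theorem 2, with probability at least $1-\eta$, all these estimates have error at most $\beta$ and $\mathcal C$ contains every clade. We work on this event. Since $|x\log x-y\log y|\le\sqrt{|x-y|}$ for $x,y\in[0,1]$ with $|x-y|\le1/2$, each conditional entropy has error at most $2M\sqrt\beta\le\delta$. Each score then has error at most $m\delta$.

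All statistics are computed by at most $m^C$ lookup tables of size at most $M$. The time and sample bounds thus follow from the values of $k,\tau,N$ in Theorem 3.

**Step 1: merging loses little information.** Let $A$ be a clade with $|A|\ge2$. Put $B=\mathbf V\setminus A$ and $Z'=\mathrm{Merge}(A,Z)$.

For a heavy value, each conditional law used by Merge has estimation error at most $\tau/16$. Distinct centers therefore have laws of $X_B$ more than $\tau/8$ apart. By Theorem 3(iii), there are fewer than $N$ centers.

Two values assigned to the same center satisfy the hypothesis of Theorem 3(ii), so their laws of $X_B$ are within $\delta$. The values that are not heavy have total probability at most $2\delta$.

By Theorem 3(i), any two conditional laws $p,p'$ of $X_B$ satisfy

$$\mathrm{KL}(p\|p')\le\sum(p-p')^2/p'\le C\,\mathrm{TV}(p,p').$$

Consequently,

$$I(Z;X_B)-I(Z';X_B)=I(Z;X_B\mid Z')\le\delta_1:=C\delta.\tag{10}$$

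**Step 2: the probes are nearly sufficient.** We show by induction that every clade $A$, with complement $B$, satisfies

$$I(X_A;X_B\mid Y_A)\le(|A|-1)\Pi\delta_1.\tag{11}$$

This is clear for singletons. Otherwise let $A_1,\dots,A_p$ be the division of $A$ into the branches at its top node in $T$. Replace the blocks $X_{A_i}$ by $Y_{A_i}$, one at a time. At the $i$th replacement, the other blocks form a function $R_i$ of $X_{\mathbf V\setminus A_i}$. The mutual information with $X_B$ decreases by

$$I(X_{A_i};X_B\mid Y_{A_i},R_i)\le I(X_{A_i};X_{\mathbf V\setminus A_i}\mid Y_{A_i}).$$

The tuple $(Y_{A_1},\dots,Y_{A_p})$ is adjoined to $Y_A$ at some stage. Adjoining statistics cannot decrease the information about $X_B$. By (10), each of the at most $\Pi$ merges decreases it by at most $\delta_1$. Since $p\ge2$, (11) follows.

**Step 3: the losses add.** For a summary $\mathcal Z$ of $A$ with root statistic $Z$, and with $B=\mathbf V\setminus A$, define

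$$\mathrm{loss}(\mathcal Z)=\mathrm{cost}(\mathcal Z)-H(X_A\mid Z,X_B).$$

Suppose $\mathcal Z$ joins summaries $\mathcal Z_i$ of the sets $A_i$, with root statistics $Z_i$. Write $W=(Z_1,\dots,Z_p)$. By the chain rule, and because conditioning reduces entropy,

$$\begin{aligned}H(X_A\mid Z,X_B)&=H(W\mid Z,X_B)+H(X_A\mid W,X_B)\\&\ge H(W\mid Z,X_B)+\sum_iH(X_{A_i}\mid Z_i,X_{\mathbf V\setminus A_i}).\end{aligned}$$

Hence

$$\mathrm{loss}(\mathcal Z)\le\sum_i\mathrm{loss}(\mathcal Z_i)+I(W;X_B\mid Z).\tag{12}$$

Because $Z$ is a function of $X_A$, we also have

$$\mathrm{score}(\mathcal Z)=\mathrm{loss}(\mathcal Z)+H(X_A\mid X_B)+I(Z;X_B\mid Y_B).\tag{13}$$

Let $A$ be a clade with $|A|\ge2$. Then $B$ is also a clade. By (11), the last term of (13) lies in $[0,m\Pi\delta_1]$ for every summary of $A$, including summaries built from sets that are not clades. The stored summary therefore has loss within $m\Pi\delta_1+2m\delta$ of that of any summary considered for $A$.

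One of those summaries comes from the true division of $A$, and (10) bounds its last term in (12). Induction now shows that the stored summary has loss at most

$$(|A|-1)(\delta_1+m\Pi\delta_1+2m\delta).$$

The same argument applies to $A=\mathbf V$, using the branches at any latent node. In that case the last terms of (12) and (13) vanish. The final loss is thus at most $m^C\delta$, which is at most $\varepsilon^2/2$ by the choice of $\delta$.

**Step 4: the output.** Let $P^*$ be the model on the final summary that uses the true tables. Its leaves determine all its statistics, so

$$P^*(x)=\prod_{v\text{ internal}}P\big(W_v=W_v(x)\mid Z_v=Z_v(x)\big).$$

Therefore $\mathrm{KL}(P_{\mathbf V}\|P^*)=\mathrm{cost}-H(X_{\mathbf V})$, which is the final loss. Pinsker's inequality gives $\mathrm{TV}(P_{\mathbf V},P^*)\le\varepsilon/2$.

By induction from the root, every $W_v$ has its true marginal law under $P^*$. Averaged over the true law of $Z_v$, the total variation error of the estimated table at $v$ is at most twice that of the empirical law of $W_v$. This is at most $2\delta$. Coupling $P^*$ and $\hat P$ from the root downward gives

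$$\mathrm{TV}(P^*,\hat P)\le2m\delta\le\varepsilon/2.$$

This proves Theorem 4. ∎

**Proof of Corollary 1** Divide an interval of radius $Cm/\varepsilon$ about $0$ into bins of width $c\varepsilon/m$, with $0$ as a cut point, and add two tail bins. Replace each Gaussian leaf by its bin. To restore a value, sample uniformly within a bounded bin, and use any fixed rule in a tail.

The Gaussian densities have uniformly bounded variation and uniformly bounded second moments. Binning and restoring therefore changes each conditional law by at most $c'\varepsilon/m$, where $c'$ can be any small constant. The joint law changes by at most $\varepsilon/2$.

It remains to check (A1) for the binned leaves. If $\sigma_u$ is constant, use $\phi_u=\pm1_{\{X_u>0\}}$. Its regression has slope at least $c$. If the parent is binary, the two Gaussian laws are at distance at least $c$, by compactness of the parameter range. For small $c'$, the binned laws remain at distance at least $c/2$. Take $\phi_u$ to be the sign of their difference.

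The binned model thus satisfies the assumptions with a smaller constant $\alpha$. Apply Theorem 4 with error $\varepsilon/2$, and restore the continuous values. ∎

## References

A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song, and T. Zhang. Spectral methods for learning multivariate latent tree structure. *Advances in Neural Information Processing Systems*, 24, 2011.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. *ACM Symposium on Theory of Computing*, 2019.

D. Bryant and M. Steel. Constructing optimal trees from quartets. *Journal of Algorithms*, 38:237–259, 2001.

S. Chen, D. M. Witten, and A. Shojaie. Selection and estimation for mixed graphical models. *Biometrika*, 102:47–64, 2015.

M. J. Choi, V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning latent tree graphical models. *Journal of Machine Learning Research*, 12:1771–1812, 2011.

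C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467, 1968.

M. Cryan, L. A. Goldberg, and P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM Journal on Computing*, 31:375–397, 2001.

C. Cui and G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052, 2026.

P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures and Algorithms*, 14:153–184, 1999.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

S. L. Gordon and L. J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. *IEEE Transactions on Information Theory*, 68:4085–4089, 2022.

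M. Ishteva, H. Park, and L. Song. Unfolding latent tree structures using 4th order tensors. *International Conference on Machine Learning*, 2013.

V. Kandiros, C. Daskalakis, Y. Dagan, and D. Choo. Learning and testing latent-tree Ising models efficiently. *Conference on Learning Theory*, 2023.

S. Karlin. *Total Positivity.* Stanford University Press, 1968.

E. Mossel. Distorted metrics on trees and phylogenetic forests. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 4:108–116, 2007.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16:583–614, 2006.

D. Ron, Y. Singer, and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *Journal of Computer and System Sciences*, 56:133–152, 1998.

L. Song, H. Liu, A. Parikh, and E. Xing. Nonparametric latent tree graphical models: Inference, estimation, and structure learning. arXiv:1401.3940, 2014.

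Z. Yang, Y. Ning, and H. Liu. On semiparametric exponential family graphical models. *Journal of Machine Learning Research*, 19, 2018.

N. L. Zhang. Hierarchical latent class models for cluster analysis. *Journal of Machine Learning Research*, 5:697–723, 2004.

C. Zhou, X. Wang, and J. Guo. Learning mixed latent tree models. *Journal of Machine Learning Research*, 21(249):1–35, 2020.
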